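\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[2][]{\left\|#2\right\|_{#1}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dm}{\,\mathrm{d}m}
\newcommand{\sQ}{\widetilde{Q}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\poly}{poly}

\title{Paths of spectral points and the error exponents of composite quantum hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

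\begin{document}
\maketitle

\begin{abstract}
We determine the error exponents for discriminating two compact families of states on a finite dimensional Hilbert space from independent and identical copies. Neither commutativity nor convexity is assumed. The formulas involve single-copy monotones, built from Wiener--Masani means, that are additive under direct sums and multiplicative under tensor products. For positive definite states, the Chernoff exponent and the whole Hoeffding trade-off are given by a mountain pass formula: an optimization over continuous paths of such monotones leading from one hypothesis to the other. For singular states, the achievable exponents follow by adding a vanishing multiple of the identity. For positive definite families we also characterize asymptotic relative submajorization, which gives the strong converse exponent.
\end{abstract}

\section{Introduction}

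A test between two quantum states transforms the pair into a pair of numbers. Perry, Vrana and Werner \cite{PVW} turned this observation into a method for computing error exponents. They ordered the semiring of pairs by relative submajorization \cite{Renes} and showed that large powers are compared by its spectral points, the monotones that are additive under direct sums and multiplicative under tensor products. These are the sandwiched R\'enyi quasi-entropies, and the strong converse exponent \cite{MO} becomes an optimization over the spectrum. Bunth and Vrana \cite{BV1,BV2} extended the method to pairs of families, which describe composite hypotheses, and found the spectrum when the members of the second family commute. They left the noncommuting case open. The method also misses the direct regime, in which the success probability tends to one. Tensor products multiply success probabilities but roughly add small failure probabilities, so the asymptotic preorder does not record how fast the latter decay.

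For two single states, the direct regime is described by the Chernoff and Hoeffding bounds in terms of $\Tr\rho^s\sigma^{1-s}$ \cite{ACM,NS,Hayashi,Nagaoka}. For finite families of commuting states, the worst pair determines the exponents. The corresponding quantum question was studied by Audenaert and Mosonyi \cite{AM}. Mosonyi, Szil\'agyi and Weiner \cite{MSW} showed that the worst pair gives the wrong answer already for one state against two. They obtained better converse bounds by adding geometric means to the hypotheses, an approach developed further in \cite{FMVW}. Regularized expressions are known for the Stein exponent \cite{BBH} and for the error exponents of convex hypotheses closed under tensor products \cite{FH}, and there are regularized bounds for group orbits \cite{HMH}. To our knowledge, no exact formula for the direct exponents of general families was known, even in the case of three states.

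In this paper we show that the direct exponents are determined by spectral points, provided that one uses continuous paths of them. Let $(\rho(x))_{x\in X}$ and $(\sigma(y))_{y\in Y}$ be compact families of positive definite operators in finite dimension. A \emph{profile} $\pi$ labels the points of the unit circle by elements of $X\sqcup Y$. It defines a mean $\rho_\pi$ of the operators $\rho(x)$ and a mean $\sigma_\pi$ of the operators $\sigma(y)$, where the labels of the other family stand for the identity. If $\varepsilon_n$ is the least sum of the two worst-case errors on $n$ copies, then our main result (Theorem~\ref{thm:main}) is
\begin{equation}\label{eq:intro}
\lim_{n\to\infty}\varepsilon_n^{1/n}=\sup_{(\pi_t)}\ \min_{0\le t\le1}\ \Tr\rho_{\pi_t}\sigma_{\pi_t}.
\end{equation}
The supremum runs over the continuous paths from a constant profile in $X$ to a constant profile in $Y$. Rescaling the families gives the full trade-off between the two error exponents. For singular operators, $\limsup_n\varepsilon_n^{1/n}$ is obtained by adding $\delta I$ to every operator and letting $\delta\to0$.

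Only operators on one copy of the system appear in \eqref{eq:intro}. The optimization is infinite dimensional, and we do not claim a closed form. It does imply that the Chernoff exponent of finite families of rational positive definite states can be computed to any prescribed accuracy.

Our second result (Theorem~\ref{thm:preorder}) is that the same means characterize asymptotic relative submajorization of positive definite families. This removes the commutativity assumption from the characterization in \cite{BV2} and gives the strong converse exponent. In the direct regime we treat tests only. The failure exponent of transformations into a general noncommuting pair is not determined here.

The means go back to Wiener and Masani \cite{WM} and to the interpolation of families of norms \cite{CCRSW}. Roy \cite{Roy} recently used interpolation on the circle to classify additive R\'enyi divergences and multiplicative matrix means, and he also passes from tensor powers to analytic discs. Our second result is close to that work in method. The main new step is the use of connectedness in \eqref{eq:intro}, which goes as follows. We first reduce the error probability to a problem of polynomial approximation, using one-shot bounds of the kind found in \cite{NS,Li} (Proposition~\ref{prop:reduction}). We then show that the rate of approximation is the level at which a hyperplane section of a polynomial hull stops connecting the two hypotheses (Theorem~\ref{thm:separation}). This is a homogeneous relative of the Bernstein--Walsh--Siciak theorem \cite{Siciak}. Finally, we glue analytic discs to turn connected subsets of the hull into paths of profiles (Lemma~\ref{lem:gluing}).

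Section~\ref{sec:prelim} contains the facts about means and hulls that we need. Section~\ref{sec:points} introduces two families of spectral points. The main theorem is proved in Section~\ref{sec:paths}, and the characterization of the asymptotic preorder in Section~\ref{sec:preorder}. Section~\ref{sec:exponents} gives the consequences for error exponents.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite dimensional and logarithms are natural. We write $\norm[p]{\cdot}$ for the Schatten norms and $\poly(n)$ for a factor bounded by a polynomial in $n$.

\subsection{Means on the circle}

Let $m$ be the normalized arc length on the unit circle $\T$. A \emph{disc} is a bounded holomorphic function on the open unit disc, with vector or operator values. We identify it with its boundary function, which exists almost everywhere. A \emph{weight} on a Hilbert space $V$ is a measurable function $\Delta:\T\to\cB(V)$ with $cI\le\Delta\le CI$ for some $0<c\le C$.

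\begin{theorem}[\cite{WM}]\label{thm:WM}
For every weight $\Delta$ there is a disc $F$ such that $F^{-1}$ is a disc and $FF^*=\Delta$ almost everywhere on $\T$. It is unique up to a constant unitary factor on the right.
\end{theorem}

We call $F$ the \emph{factor} of $\Delta$ and $G[\Delta]=F(0)F(0)^*$ its \emph{mean}. The factorization in the opposite order, $\Delta=F^*F$, gives a second mean
\begin{equation}
G^\vee[\Delta]=F(0)^*F(0)=G[\Delta^{\mathsf T}]^{\mathsf T}=G[\Delta^{-1}]^{-1}.
\end{equation}
By the maximum principle, both means lie between $cI$ and $CI$. For positive definite $A$ we write $|\xi|_A=\norm{A^{-1/2}\xi}$.

\begin{lemma}\label{lem:mean}
\leavevmode
\begin{enumerate}[(i)]
\item\label{it:algebra} $G$ and $G^\vee$ respect direct sums and tensor products. If the values of $\Delta$ commute, both equal $\exp\int\log\Delta\dm$.
\item\label{it:variational} Every disc $f$ in $V$ satisfies $|f(0)|_{G[\Delta]}^2\le\int|f|_\Delta^2\dm$. For every $\xi\in V$ there is a disc with $f(0)=\xi$ and $|f|_\Delta=|\xi|_{G[\Delta]}$ almost everywhere.
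\item\label{it:continuity} On weights with common bounds $c,C$, both means are continuous with respect to convergence in measure.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{it:algebra}: Direct sums and tensor products of factors are factors. In the commuting case, diagonalize and use scalar outer functions.

\ref{it:variational}: The function $F^{-1}f$ is a disc, so its value at $0$ is its mean over $\T$. This gives the inequality. For the second claim take $f=FF(0)^{-1}\xi$.

\ref{it:continuity}: Let $\Delta_k\to\Delta$ and let $G'$ be a limit point of $G[\Delta_k]$. Inserting the extremal discs for $\Delta$ into the inequality for $\Delta_k$ gives $G'^{-1}\le G[\Delta]^{-1}$. The weights $(\Delta_k^{-1})^{\mathsf T}$ have means $(G[\Delta_k]^{-1})^{\mathsf T}$, and the same argument applied to them gives $G'\le G[\Delta]$.
\end{proof}

\begin{lemma}\label{lem:schatten}
Let $E\subseteq\T$ have measure $s>0$. Let $\Psi$ be a matrix-valued disc with $\norm[2]{\Psi}\le1$ on $E$ and $\norm[\infty]{\Psi}\le1$ on $\T\setminus E$. Then $\norm[2/s]{\Psi(0)}\le1$.
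\end{lemma}
\begin{proof}
Let $1/q=1-s/2$ and let $Z=U\Sigma U'$ be the singular value decomposition of a matrix with $\norm[q]{Z}=1$. Take a holomorphic $\psi$ with bounded real part, equal to $q/2$ on $E$ and to $q$ on $\T\setminus E$, and with $\psi(0)=1$. The disc $U\Sigma^\psi U'$, with $0^\psi=0$, has $2$-norm one on $E$ and $1$-norm one elsewhere on $\T$. The maximum principle for $\Tr U\Sigma^\psi U'\Psi$ gives $|\Tr Z\Psi(0)|\le1$.
\end{proof}

\subsection{Polynomial hulls}

The \emph{hull} of a compact set $K\subseteq V$ is
\begin{equation}
\widehat K=\{\xi\in V:|p(\xi)|\le\textstyle\max_K|p|\text{ for every holomorphic polynomial }p\}.
\end{equation}
We call $K$ \emph{balanced} if $zK\subseteq K$ whenever $|z|\le1$. In that case $\widehat K$ is balanced too. To prove $\xi\in\widehat K$ it then suffices to check that $|p(\xi)|\le\poly(n)\max_K|p|$ for homogeneous $p$ of degree $n$. Indeed, the homogeneous parts of any polynomial $p$ are bounded on $K$ by $\max_K|p|$, and the polynomial factor disappears when the estimate is applied to powers of $p$.

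A homogeneous polynomial $p$ of degree $n$ is the pairing of $\xi^{\otimes n}$ with a unique symmetric tensor $S$. The mean of $|p|^2$ over the unit sphere is $\norm{S}^2/\dim\Sym^nV$, so
\begin{equation}\label{eq:symmetric}
\max_{\norm{\xi}\le1}|p(\xi)|\le\norm{S}\le(n+1)^{\dim V}\max_{\norm{\xi}\le1}|p(\xi)|.
\end{equation}

We use two theorems of several complex variables.

\begin{theorem}[Oka, Cartan; see {\cite[Sections 2.7 and 7.4]{Hormander}}]\label{thm:cartan}
Every neighbourhood of $\widehat K$ contains a pseudoconvex open neighbourhood $D$ of $\widehat K$. If $L$ is a complex affine hyperplane, every holomorphic function on $D\cap L$ extends holomorphically to $D$.
\end{theorem}

\begin{theorem}[Poletsky \cite{Poletsky}; see also \cite{LS}]\label{thm:poletsky}
Let $K$ be a compact subset of an open ball $B\subseteq V$ and let $\xi\in\widehat K$. For every neighbourhood $U$ of $K$ and every $\eta>0$ there is a disc $f$ with values in $B$, continuous up to the boundary, such that $f(0)=\xi$ and $m\{\zeta\in\T:f(\zeta)\notin U\}<\eta$.
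\end{theorem}

\begin{proposition}\label{prop:hull}
Let $(A_j)_{j\in J}$ be a continuous family of positive definite operators on $V$, indexed by a compact metric space. Let $K$ be the union of the ellipsoids $\{|\xi|_{A_j}\le1\}$. For measurable $\pi:\T\to J$ put $|\xi|_\pi=|\xi|_{G[A\circ\pi]}$. Then
\begin{equation}
\widehat K=\{\xi:\textstyle\inf_\pi|\xi|_\pi\le1\}.
\end{equation}
The infimum does not change if $\pi$ is required to take a given value on a set of positive measure.
\end{proposition}
\begin{proof}
If $|\xi|_\pi\le1$, then Lemma~\ref{lem:mean}\ref{it:variational} gives a disc centred at $\xi$ with boundary values in $K$, so $\xi\in\widehat K$ by the maximum principle. Since $\widehat K$ is closed, this proves one inclusion.

Conversely, let $\xi\in\widehat K$. Apply Theorem~\ref{thm:poletsky} with a fixed ball and $U=\{\min_j|\cdot|_{A_j}<1+\eta\}$. Using a finite net in $J$, choose a measurable $\pi$ such that $|f(\zeta)|_{A_{\pi(\zeta)}}\le1+2\eta$ whenever $f(\zeta)\in U$. Lemma~\ref{lem:mean}\ref{it:variational} gives $|\xi|_\pi^2\le1+O(\eta)$. The last claim follows from Lemma~\ref{lem:mean}\ref{it:continuity}.
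\end{proof}

\section{Pairs of families and spectral points}\label{sec:points}

In this section we recall the semiring of \cite{BV2} and define the monotones that appear in our formulas. We fix nonempty compact metric spaces $X$ and $Y$.

\begin{definition}[pair of families]
A pair of families $(\rho,\sigma)$ on $\cH$ consists of continuous maps $\rho$ and $\sigma$ from $X$ and $Y$, respectively, into the positive semidefinite operators on $\cH$. It is \emph{positive definite} if all the operators are, and \emph{normalized} if they all have trace one.
\end{definition}

With pointwise direct sums and tensor products, the unitary equivalence classes of positive definite pairs form a semiring.

\begin{definition}[relative submajorization]
We write $(\rho,\sigma)\succcurlyeq(\rho',\sigma')$ if there is a completely positive trace-nonincreasing map $T$ with $T(\rho(x))\ge\rho'(x)$ and $T(\sigma(y))\le\sigma'(y)$ for all $x$ and $y$. We write $(\rho,\sigma)\gtrsim(\rho',\sigma')$ if $(e^{o(n)}\rho^{\otimes n},\sigma^{\otimes n})\succcurlyeq(\rho'^{\otimes n},\sigma'^{\otimes n})$.
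\end{definition}

We extend both families to the disjoint union $X\sqcup Y$ by setting
\begin{equation}\label{eq:extension}
\rho(y)=I\quad(y\in Y),\qquad\sigma(x)=I\quad(x\in X).
\end{equation}

\begin{definition}[profile]
A profile is a measurable map $\pi:\T\to X\sqcup Y$. Its \emph{mass} is $s(\pi)=m(\pi^{-1}(X))$. For a positive definite pair we put $\rho_\pi=G^\vee[\rho\circ\pi]$ and $\sigma_\pi=G[\sigma\circ\pi]$, and define
\begin{align}
Q_\pi(\rho,\sigma)&=\Tr\rho_\pi\sigma_\pi,\\
\sQ_{x,\pi}(\rho,\sigma)&=\Tr\left(\sigma_\pi^{-1/2}\rho(x)\sigma_\pi^{-1/2}\right)^{1/s(\pi)}\qquad(x\in X,\ s(\pi)>0).
\end{align}
\end{definition}

If each family has one member and $s=s(\pi)$, then $\rho_\pi=\rho^s$ and $\sigma_\pi=\sigma^{1-s}$. In this case $Q_\pi$ is the Petz quasi-entropy of order $s$, and $\sQ_{x,\pi}$ is the sandwiched quasi-entropy of order $1/s$.

There is a useful description of $Q_\pi$ as a dual norm. On the Hilbert space $\cB(\cH)$ consider the operators $A_j:\xi\mapsto\sigma(j)\xi\rho(j)$ for $j\in X\sqcup Y$, and write $|\xi|_j=|\xi|_{A_j}$. If $\sigma\circ\pi=F_1F_1^*$ and $\rho\circ\pi=F_0^*F_0$ are the two factorizations, then $u\mapsto F_1uF_0$ is the factor of $A\circ\pi$. Therefore
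\begin{equation}\label{eq:dualnorm}
|\xi|_\pi=\norm[2]{\sigma_\pi^{-1/2}\xi\rho_\pi^{-1/2}},\qquad Q_\pi(\rho,\sigma)=\max_{|\xi|_\pi\le1}|\Tr\xi|^2.
\end{equation}

\begin{proposition}\label{prop:monotone}
On positive definite pairs, $Q_\pi$ and $\sQ_{x,\pi}$ are additive under direct sums and multiplicative under tensor products. Moreover:
\begin{enumerate}[(i)]
\item\label{it:petz} if a channel maps $(\rho,\sigma)$ to $(\rho',\sigma')$, then $Q_\pi(\rho,\sigma)\le Q_\pi(\rho',\sigma')$;
\item\label{it:sandwiched} if $(\rho,\sigma)\succcurlyeq(\rho',\sigma')$, then $\sQ_{x,\pi}(\rho,\sigma)\ge\sQ_{x,\pi}(\rho',\sigma')$.
\end{enumerate}
\end{proposition}
\begin{proof}
The algebraic properties follow from Lemma~\ref{lem:mean}\ref{it:algebra}.

\ref{it:petz}: Let $T$ be the channel. Complete positivity gives $T(\xi)^*T(\sigma(y))^{-1}T(\xi)\le T(\xi^*\sigma(y)^{-1}\xi)$. Taking traces, we get $|T(\xi)|_y\le|\xi|_y$, where the left side refers to the primed pair. The same holds for $x\in X$, by applying the argument to $\xi^*$. Lemma~\ref{lem:mean}\ref{it:variational} then gives $|T(\xi)|_\pi\le|\xi|_\pi$. Since $T$ preserves the trace, the claim follows from \eqref{eq:dualnorm}.

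\ref{it:sandwiched}: By rescaling $\rho$ and $\rho'$ we may assume that $\sQ_{x,\pi}(\rho,\sigma)=1$. Let $E=\pi^{-1}(X)$ and $s=m(E)$. The factors $F$ and $F'$ of $\sigma\circ\pi$ and $\sigma'\circ\pi$ are unitary on $E$. Take a singular value decomposition $F(0)^{-1}\rho(x)^{1/2}=U\Sigma U'$. Choose a holomorphic $\psi$ with bounded real part, equal to $1/s$ on $E$ and to $0$ on $\T\setminus E$, and with $\psi(0)=1$. The disc $\Phi=FU\Sigma^\psi U'$ satisfies
\begin{equation}
\Phi(0)=\rho(x)^{1/2},\qquad\norm[2]{\Phi}=1\text{ on }E,\qquad\Phi\Phi^*=\sigma\circ\pi\text{ on }\T\setminus E.
\end{equation}
Let $L_1,\dots,L_r$ be Kraus operators of a map $T$ that realizes the ordering. The block row $\Psi=F'^{-1}(L_1\Phi,\dots,L_r\Phi)$ satisfies the hypotheses of Lemma~\ref{lem:schatten}. Hence $\Tr(\sigma_\pi'^{-1/2}T(\rho(x))\sigma_\pi'^{-1/2})^{1/s}\le1$, and it remains to use $T(\rho(x))\ge\rho'(x)$.
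\end{proof}

\section{Paths of spectral points}\label{sec:paths}

For an arbitrary pair of families, let
\begin{equation}\label{eq:error}
\varepsilon_n(\rho,\sigma)=\min_{0\le\Pi\le I}\left[\max_{x\in X}\Tr\rho(x)^{\otimes n}(I-\Pi)+\max_{y\in Y}\Tr\sigma(y)^{\otimes n}\Pi\right].
\end{equation}

\begin{definition}[path]
A path is a family of profiles $(\pi_t)_{t\in[0,1]}$, continuous with respect to convergence in measure, such that $\pi_0$ is a constant in $X$ and $\pi_1$ is a constant in $Y$. For a positive definite pair, let
\begin{equation}
M(\rho,\sigma)=\sup_{\text{paths}}\ \min_{t\in[0,1]}Q_{\pi_t}(\rho,\sigma).
\end{equation}
\end{definition}

The minimum exists by Lemma~\ref{lem:mean}\ref{it:continuity}. In this section we show that $M$ is the exponential rate of $\varepsilon_n$.

The first step removes the constraint $0\le\Pi\le I$. The following lemma is a form of Li's one-shot bound \cite{Li}; see \cite{CL} for sharper bounds of this kind. A polynomial loss is enough for us and allows a short proof.

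\begin{lemma}\label{lem:oneshot}
Let $A,B\ge0$ have $N$ spectral projections in total. For every operator $Z$ there is a test $0\le\Pi\le I$ with
\begin{equation}
\Tr A(I-\Pi)+\Tr B\Pi\le2N^2\left(\norm[2]{A^{1/2}(I-Z)}^2+\norm[2]{ZB^{1/2}}^2\right).
\end{equation}
\end{lemma}
\begin{proof}
Write $A=\sum_ia_iP_i$ and $B=\sum_jb_jP'_j$. List all these projections as $R_1,\dots,R_N$, in nonincreasing order of the eigenvalues. Measure $(R_k,I-R_k)$ for $k=1,2,\dots$, stop at the first outcome $R_k$, and decide for the operator to which that projection belongs. If no such outcome occurs, decide arbitrarily.

Let $v$ be a unit vector in the range of $R_k$. Put $v_0=v$, $v_j=(I-R_j)v_{j-1}$ and $\eta=\sum_{j<k}\norm{R_jv}$. By induction, $\norm{v_j-v}\le\sum_{i\le j}\norm{R_iv}$. The probability of stopping at a given $j<k$ is therefore $\norm{R_jv_{j-1}}^2\le\eta^2$. The probability of passing step $k$ is $\norm{(I-R_k)v_{k-1}}^2\le\eta^2$. Thus on input $v$ the decision is wrong with probability at most $N\eta^2\le N^2\sum_{j<k}\norm{R_jv}^2$.

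Sum over eigenbases of $A$ and $B$, weighted by the eigenvalues. Projections of the same operator are orthogonal, so the total error is at most
\begin{equation}
N^2\sum_{i,j}\min(a_i,b_j)\norm[2]{P_iP'_j}^2\le2N^2\sum_{i,j}\left(a_i\norm[2]{P_i(I-Z)P'_j}^2+b_j\norm[2]{P_iZP'_j}^2\right).
\end{equation}
This is the claimed bound.
\end{proof}

On $V=\cB(\cH)$ consider the linear form $\ell(\xi)=\Tr\xi$ and the compact balanced sets
\begin{equation}\label{eq:sets}
K_X=\{u\rho(x)^{1/2}:x\in X,\ \norm[2]{u}\le1\},\qquad K_Y=\{\sigma(y)^{1/2}u:y\in Y,\ \norm[2]{u}\le1\}.
\end{equation}
Put $K=K_X\cup K_Y$ and
\begin{equation}\label{eq:en}
e_n=\min_p\max\left\{\max_{K_X}|\ell^n-p|,\ \max_{K_Y}|p|\right\},
\end{equation}
where $p$ runs over the homogeneous polynomials of degree $n$.

\begin{proposition}\label{prop:reduction}
For every pair of families, $e_n^2\le\varepsilon_n\le\poly(n)\,e_n^2$.
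\end{proposition}
\begin{proof}
Given a test $\Pi$, let $p(\xi)=\Tr\Pi\xi^{\otimes n}$. For $\xi=\sigma(y)^{1/2}u\in K_Y$, the Cauchy--Schwarz inequality and $\Pi^2\le\Pi$ give $|p(\xi)|^2\le\Tr\sigma(y)^{\otimes n}\Pi$. In the same way, $|\ell^n-p|^2\le\max_x\Tr\rho(x)^{\otimes n}(I-\Pi)$ on $K_X$. This proves the first inequality.

Write an optimal polynomial as $p(\xi)=\Tr Z\xi^{\otimes n}$ with $Z$ permutation invariant. Applying \eqref{eq:symmetric} in the variable $u$ gives
\begin{equation}
\Tr(I-Z)^*A(I-Z)+\Tr ZBZ^*\le\poly(n)\,e_n^2
\end{equation}
for $A=\rho(x)^{\otimes n}$ and $B=\sigma(y)^{\otimes n}$. By linearity, the same holds for all $A$ and $B$ in the respective convex hulls. These operators belong to the algebra of permutation invariant operators, whose dimension is $\poly(n)$, so they have $\poly(n)$ distinct eigenvalues. By Lemma~\ref{lem:oneshot}, each such pair $(A,B)$ has a test with error at most $\poly(n)\,e_n^2$. The minimax theorem gives one test for all of them.
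\end{proof}

The next theorem solves the approximation problem. We say that $K_X$ and $K_Y$ are \emph{joined at level} $\lambda>0$ if some connected component of $\widehat K\cap\{\ell=\lambda\}$ meets both. All the sets are balanced, so they are then joined at every lower level. Let $\Lambda$ be the supremum of these levels, or $0$ if there are none.

\begin{theorem}\label{thm:separation}
Let $K_X$ and $K_Y$ be any nonempty compact balanced subsets of $V$, and let $\ell$ be a nonzero linear form. Then
\begin{equation}
\limsup_{n\to\infty}e_n^{1/n}=\Lambda.
\end{equation}
If compact balanced sets $K_X^\delta$ and $K_Y^\delta$ decrease to $K_X$ and $K_Y$ as $\delta\downarrow0$, then the corresponding numbers $\Lambda^\delta$ decrease to $\Lambda$.
\end{theorem}
\begin{proof}
Let $\lambda>\Lambda$ and $L=\{\ell=\lambda\}$. In a compact metric space, two closed sets that are not both met by any one component can be separated by a partition into two closed sets. Hence there are disjoint open sets $U_X,U_Y\subseteq V$ with
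\begin{equation}\label{eq:split}
\widehat K\cap L\subseteq U_X\cup U_Y,\qquad K_X\cap L\subseteq U_X,\qquad K_Y\cap L\subseteq U_Y.
\end{equation}
By Theorem~\ref{thm:cartan} there is a pseudoconvex neighbourhood $D$ of $\widehat K$ with $D\cap L\subseteq U_X\cup U_Y$. The same theorem gives a holomorphic function $h$ on $D$ that equals $1$ on $D\cap L\cap U_X$ and $0$ on $D\cap L\cap U_Y$. Then
\begin{equation}
g_Y=\frac{h}{1-\ell/\lambda}\qquad\text{and}\qquad g_X=\frac{1-h}{1-\ell/\lambda}
\end{equation}
are holomorphic near $K_Y$ and near $K_X$, respectively. Near the origin, $g_X+g_Y=\sum_n(\ell/\lambda)^n$.

Let $\lambda^{-n}p_n$ be the term of degree $n$ in the Taylor series of $g_Y$. The corresponding term of $g_X$ is $\lambda^{-n}(\ell^n-p_n)$. Cauchy's inequality on the discs $\{z\xi:|z|\le1\}$ bounds the first term on $K_Y$ by $\max_{K_Y}|g_Y|$, and the second on $K_X$ by $\max_{K_X}|g_X|$. Thus $e_n=O(\lambda^n)$, which proves $\limsup_ne_n^{1/n}\le\Lambda$.

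Conversely, suppose that $e_n=O(\mu^n)$ and let $\lambda>\mu>0$. Take optimal polynomials $p_n$ and form the formal power series
\begin{equation}
P_Y=\sum_{n\ge0}p_n,\qquad P_X=\sum_{n\ge0}(\ell^n-p_n).
\end{equation}
They satisfy $(1-\ell)(P_X+P_Y)=1$. We can therefore define
\begin{equation}\label{eq:series}
H=(1-\ell)P_Y=1-(1-\ell)P_X,\qquad W=(1-H)P_Y=HP_X,
\end{equation}
and these series satisfy
\begin{equation}\label{eq:idempotent}
H(1-H)=(1-\ell)W.
\end{equation}
For each series in \eqref{eq:series}, use the first expression on $K_Y$ and the second on $K_X$. This shows that on all of $K$ the term of degree $n$ is $O(\mu^n)$ for $H$, and then that it is $O(n\mu^n)$ for $W$. These terms are polynomials, so the same bounds hold on $\widehat K$.

Consequently $H(\xi/\lambda)$ and $W(\xi/\lambda)$ converge absolutely and uniformly for $\xi\in\widehat K$. By \eqref{eq:idempotent}, the continuous function $H(\xi/\lambda)$ takes only the values $0$ and $1$ on $\widehat K\cap\{\ell=\lambda\}$. By \eqref{eq:series}, it equals $0$ at the points of this section that lie in $K_Y$, and $1$ at those that lie in $K_X$. The two sets are therefore not joined at level $\lambda$, and $\Lambda\le\mu$.

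For the last claim, clearly $\Lambda^\delta\ge\Lambda$. The hulls of $K_X^\delta\cup K_Y^\delta$ decrease to $\widehat K$. If $\lambda>\Lambda$, then by compactness \eqref{eq:split} remains true for the sets with index $\delta$, once $\delta$ is small. Hence $\Lambda^\delta\le\lambda$.
\end{proof}

For a positive definite pair, $K$ is the union of the ellipsoids $\{|\xi|_j\le1\}$ with $j\in X\sqcup Y$, and Proposition~\ref{prop:hull} describes its hull by profiles. To transfer connectedness from the hull to the space of profiles, we need the following lemma.

\begin{lemma}\label{lem:gluing}
Let $(\rho,\sigma)$ be positive definite, and suppose that $|\xi|_\pi<1$ and $|\xi|_{\pi'}<1$. There is a family of profiles $(\pi_t)_{t\in[0,1]}$, continuous in measure, with $\pi_0=\pi$, $\pi_1=\pi'$ and $|\xi|_{\pi_t}<1$ for all $t$.
\end{lemma}
\begin{proof}
Let $c<1$ bound both norms, and let $\eta,\delta>0$ be small. Take the extremal discs of Lemma~\ref{lem:mean}\ref{it:variational} and replace the variable $\zeta$ by $r\zeta$, with $r<1$ close to $1$. By bounded convergence, we obtain discs $f$ and $f'$ centred at $\xi$ and continuous up to the boundary, such that
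\begin{equation}\label{eq:excess}
\int\left(|f(\zeta)|_{\pi(\zeta)}^2-c^2\right)_+\dm\le\eta,\qquad\int\left(|f'(\zeta)|_{\pi'(\zeta)}^2-c^2\right)_+\dm\le\eta.
\end{equation}

Let $J_t=\{e^{2\pi i\theta}:t<\theta<1\}$. Let $\omega_t$ be the function in the Hardy space $H^2$ whose real part is the indicator of $\T\setminus J_t$, with $\omega_t(0)$ real. It depends continuously on $t$ in $H^2$. Define
\begin{equation}
b_t(\zeta)=\zeta\,\delta^{\omega_t(\zeta)},\qquad b'_t(\zeta)=\zeta\,\delta^{1-\omega_t(\zeta)}.
\end{equation}
These are holomorphic maps of the unit disc into itself that fix $0$. On $J_t$ we have $|b_t|=1$ and $|b'_t|=\delta$, and on the complement the moduli are exchanged.

If $\varphi\ge0$ is continuous on $\T$ and $\tilde\varphi$ is its harmonic extension, then
\begin{equation}\label{eq:lowner}
\int_{J_t}\varphi\circ b_t\dm\le\int_\T\tilde\varphi\circ b_t\dm=\tilde\varphi(0)=\int_\T\varphi\dm.
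\end{equation}
Thus the image under $b_t$ of the restriction of $m$ to $J_t$ is at most $m$. The same holds for $b'_t$ on the complement. We may therefore define
\begin{equation}
\pi_t=\pi\circ b_t\text{ on }J_t,\qquad\pi_t=\pi'\circ b'_t\text{ on }\T\setminus J_t.
\end{equation}
Then $\pi_0=\pi$ and $\pi_1=\pi'$. By Lusin's theorem, $\pi$ and $\pi'$ are continuous on a compact set whose complement has arbitrarily small measure. By \eqref{eq:lowner}, the preimages of this complement are small uniformly in $t$. Since $b_t$ and $b'_t$ are continuous in measure, so is $\pi_t$.

The disc $g_t=f\circ b_t+f'\circ b'_t-\xi$ is centred at $\xi$. It equals $f\circ b_t+O(\delta)$ on $J_t$ and $f'\circ b'_t+O(\delta)$ on the complement. Lemma~\ref{lem:mean}\ref{it:variational}, together with \eqref{eq:excess} and \eqref{eq:lowner}, gives $|\xi|_{\pi_t}^2\le c^2+2\eta+O(\delta)$ uniformly in $t$. Choose first $\eta$ and then $\delta$ so that this is less than $1$.
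\end{proof}

\begin{theorem}\label{thm:main}
For every positive definite pair of families,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\varepsilon_n(\rho,\sigma)^{1/n}=M(\rho,\sigma).
\end{equation}
For an arbitrary pair of families,
\begin{equation}\label{eq:singular}
\limsup_{n\to\infty}\varepsilon_n(\rho,\sigma)^{1/n}=\lim_{\delta\downarrow0}M(\rho+\delta I,\sigma+\delta I).
\end{equation}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:reduction} and Theorem~\ref{thm:separation} give $\limsup_n\varepsilon_n^{1/n}=\Lambda^2$ for every pair. Suppose first that the pair is positive definite.

Let $(\pi_t)$ be a path on which $Q_{\pi_t}>\lambda^2>0$. The operators
\begin{equation}
\xi_t=\lambda\,\sigma_{\pi_t}\rho_{\pi_t}/Q_{\pi_t}
\end{equation}
depend continuously on $t$ and have trace $\lambda$. By \eqref{eq:dualnorm}, $|\xi_t|_{\pi_t}=\lambda Q_{\pi_t}^{-1/2}<1$, so $\xi_t\in\widehat K$. Moreover $\xi_0\in K_X$ and $\xi_1\in K_Y$. Hence $\Lambda\ge\lambda$, which proves $\Lambda^2\ge M$.

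Conversely, let $0<\lambda<\lambda'<\Lambda$. Take a component joining $K_X$ and $K_Y$ at level $\lambda'$, and multiply it by $\lambda/\lambda'$. The result is a connected subset of $\{\ell=\lambda\}$. By Proposition~\ref{prop:hull}, it is covered by the open ellipsoids $B_\pi=\{|\xi|_\pi<1\}$. It meets the ellipsoid of a constant profile in $X$ and that of a constant profile in $Y$. By connectedness there are profiles $\pi^0,\dots,\pi^r$, the first constant in $X$ and the last constant in $Y$, and points
\begin{equation}\label{eq:chain}
\xi_i\in B_{\pi^{i-1}}\cap B_{\pi^i},\qquad\Tr\xi_i=\lambda\qquad(i=1,\dots,r).
\end{equation}
Apply Lemma~\ref{lem:gluing} at each $\xi_i$ and concatenate the resulting families. This gives a path along which every $B_{\pi_t}$ contains a point of trace $\lambda$. By \eqref{eq:dualnorm}, $Q_{\pi_t}>\lambda^2$ for all $t$. Thus $M=\Lambda^2$.

Next we show that the limit exists. The ellipsoids are convex and contained in $\widehat K$. The polygon with vertices $\xi_1,\dots,\xi_r$ therefore lies in $\widehat K\cap\{\ell=\lambda\}$, and it leads from $K_X$ to $K_Y$. Let $p$ be optimal in \eqref{eq:en}, and let $v$ be a unit vector with $\ell(v)=0$. By positive definiteness there is a constant $C$ such that $\xi+zv\in(1+C/n)K_Y$ whenever $\xi\in K_Y$ and $|z|\le1/n$, and likewise for $K_X$. Cauchy's inequality bounds the directional derivative:
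\begin{equation}
|\partial_vp|\le e^Cn\,e_n\quad\text{on }K_Y.
\end{equation}
The same bound holds on $K_X$, because $\partial_vp=\partial_v(p-\ell^n)$. It therefore holds on $\widehat K$. Integrating along the polygon gives
\begin{equation}
\lambda^n-2e_n\le|p(\xi_1)-p(\xi_r)|=O(n\,e_n).
\end{equation}
Hence $\liminf_ne_n^{1/n}\ge\lambda$ for every $\lambda<\Lambda$, and \eqref{eq:main} follows.

Finally, for an arbitrary pair, the sets \eqref{eq:sets} of $(\rho+\delta I,\sigma+\delta I)$ decrease to those of $(\rho,\sigma)$. The last claim of Theorem~\ref{thm:separation} gives \eqref{eq:singular}.
\end{proof}

\section{Asymptotic relative submajorization}\label{sec:preorder}

We now show that the monotones $\sQ_{x,\pi}$ determine the asymptotic preorder. We first construct transformations with a loss that depends on the dimension, and then remove the loss by Schur--Weyl duality. The first step rests on a relation between submultiplicative norms on a symmetric algebra and supremum norms; see \cite{Finski} for a general theory of this relation.

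\begin{proposition}\label{prop:lossy}
Let $(\rho,\sigma)$ and $(\rho',\sigma')$ be positive definite pairs on spaces $\cH$ and $\cH'$ of dimension at most $D$, and fix $x\in X$. Suppose that
\begin{equation}\label{eq:lossy}
\Tr\sigma_\pi'^{-1}\rho'(x)\le D\Tr\sigma_\pi^{-1}\rho(x)
\end{equation}
for every profile of positive mass. Then there are completely positive trace-nonincreasing maps $T_k$ such that $T_k(\sigma(y)^{\otimes k})\le\sigma'(y)^{\otimes k}$ for all $y$, and
\begin{equation}
T_k(\rho(x)^{\otimes k})\ge e^{-o(k)}D^{-2k}\rho'(x)^{\otimes k}.
\end{equation}
\end{proposition}
\begin{proof}
Put $v=\rho(x)^{1/2}$ and $v'=\rho'(x)^{1/2}$. Let $\cW$ be the space of linear maps $\cB(\cH)\to\cB(\cH')$. For $j\in X\sqcup Y$ let $\norm[j]{S}$ be the Hilbert--Schmidt norm of the map
\begin{equation}\label{eq:Wnorm}
Z\mapsto\sigma'(j)^{-1/2}S(\sigma(j)^{1/2}Z).
\end{equation}
We use the same symbol for the tensor powers of this norm. For $w\in\Sym^k\cB(\cH')$ define
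\begin{equation}
N(w)=\min\{\textstyle\max_j\norm[j]{S}:S\in\cW^{\otimes k},\ S(v^{\otimes k})=w\}.
\end{equation}
Symmetrization does not increase any of the norms $\norm[j]{\cdot}$, so $N$ is submultiplicative for the symmetric product. The $\ell^1$-sum of these spaces is a commutative Banach algebra. By Gelfand's spectral radius formula it has a character $\chi$ with
\begin{equation}
|\chi(v')|=\lim_{k\to\infty}N(v'^{\otimes k})^{1/k}.
\end{equation}

Define $\theta\in\cW^*$ by $\theta(S)=\chi(S(v))$. Characters are contractive, so $|\theta^{\otimes k}(S)|\le\max_j\norm[j]{S}$ for symmetric $S$. By \eqref{eq:symmetric}, $\theta$ lies in the hull of the union of the dual unit balls of the norms $\norm[j]{\cdot}$. For every $\eta>0$, Proposition~\ref{prop:hull} then gives a profile of positive mass with $|\theta|_\pi\le1+\eta$.

The square roots in \eqref{eq:Wnorm} may be replaced by the boundary values of the factors of $\sigma'\circ\pi$ and $\sigma\circ\pi$. The resulting operator on $\cW$ is a disc, and so is its inverse. Its transpose is therefore the factor for the dual norms. It follows that the norm dual to $|\cdot|_\pi$ is given by \eqref{eq:Wnorm} with $\sigma'_\pi$ and $\sigma_\pi$ in place of $\sigma'(j)$ and $\sigma(j)$. There is a rank one map $S$ with $S(v)=v'$ for which this norm equals
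\begin{equation}
\norm[2]{\sigma_\pi'^{-1/2}v'}\Big/\norm[2]{\sigma_\pi^{-1/2}v}\le\sqrt D.
\end{equation}
Hence $|\chi(v')|=|\theta(S)|\le(1+\eta)\sqrt D$, and $N_k:=N(v'^{\otimes k})\le e^{o(k)}D^{k/2}$.

Write an optimal map on $k$ copies as $S(Z)=\sum_iL_iZC_i$, where the $C_i$ are the matrix units from $\cH'^{\otimes k}$ to $\cH^{\otimes k}$. For every $j$,
\begin{equation}
\sum_i\norm[2]{(\sigma'(j)^{-1/2})^{\otimes k}L_i(\sigma(j)^{1/2})^{\otimes k}}^2=\norm[j]{S}^2\le N_k^2.
\end{equation}
Let $T_k(Z)=N_k^{-2}\sum_iL_iZL_i^*$. The case $j\in X$ shows that $T_k$ is trace-nonincreasing. The case $j=y$ shows that $T_k(\sigma(y)^{\otimes k})\le\sigma'(y)^{\otimes k}$. Finally, $v'^{\otimes k}=\sum_iL_iv^{\otimes k}C_i$ and $\sum_iC_i^*C_i\le D^kI$, so $\rho'(x)^{\otimes k}\le D^kN_k^2\,T_k(\rho(x)^{\otimes k})$.
\end{proof}

\begin{theorem}\label{thm:preorder}
For positive definite pairs of families, $(\rho,\sigma)\gtrsim(\rho',\sigma')$ if and only if
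\begin{equation}\label{eq:conditions}
\sQ_{x,\pi}(\rho,\sigma)\ge\sQ_{x,\pi}(\rho',\sigma')
\end{equation}
for every $x\in X$ and every profile $\pi$ of positive mass.
\end{theorem}
\begin{proof}
Necessity follows from Proposition~\ref{prop:monotone} by taking $n$th roots.

For sufficiency, use Schur--Weyl duality to write $Z^{\otimes n}=\bigoplus_\nu Z_\nu\otimes I_{d_\nu}$, where the maps $Z\mapsto Z_\nu$ are irreducible polynomial representations. Consider the pair
\begin{equation}
\rho^{(n)}(x)=\bigoplus_\nu d_\nu\,\rho(x)_\nu,\qquad\sigma^{(n)}(y)=\bigoplus_\nu d_\nu\,\sigma(y)_\nu.
\end{equation}
Channels convert it to and from $(\rho^{\otimes n},\sigma^{\otimes n})$, by adding or discarding maximally mixed states. Define the primed pair in the same way. Both act on spaces of dimension at most $D_n=\poly(n)$.

Let $s=s(\pi)>0$. The representations map factors to factors, so $\sigma^{(n)}_\pi=\bigoplus_\nu d_\nu^{1-s}(\sigma_\pi)_\nu$. With $Z=\sigma_\pi^{-1/2}\rho(x)\sigma_\pi^{-1/2}$ we obtain
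\begin{equation}
\Tr(\sigma^{(n)}_\pi)^{-1}\rho^{(n)}(x)=\Big\|\bigoplus_\nu d_\nu^sZ_\nu\Big\|_1,\qquad\sQ_{x,\pi}(\rho,\sigma)^{ns}=\Big\|\bigoplus_\nu d_\nu^sZ_\nu\Big\|_{1/s}.
\end{equation}
The ratio of these norms lies between $1$ and $D_n$. Thus \eqref{eq:conditions} implies \eqref{eq:lossy} for the two compressed pairs, with $D=D_n$.

Fix $\eta>0$ and choose $n$ with $D_n^2<e^{\eta n}$. Apply Proposition~\ref{prop:lossy} to blocks of $n$ copies. The fewer than $n$ remaining copies can be converted with a constant loss, by a small multiple of $Z\mapsto(\Tr Z)I$. For each $x$ and all large $k$, this gives a map that satisfies the constraints for $\sigma^{\otimes k}$ and sends $\rho(x)^{\otimes k}$ to an operator at least $e^{-\eta k}\rho'(x)^{\otimes k}$.

By continuity and positive definiteness, the same map works with loss $e^{-2\eta k}$ on a neighbourhood of $x$ that does not depend on $k$. Averaging over a finite subcover of $X$ costs only a constant factor. Since $\eta$ was arbitrary, $(\rho,\sigma)\gtrsim(\rho',\sigma')$.
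\end{proof}

\section{Error exponents for composite hypotheses}\label{sec:exponents}

Let $(\rho,\sigma)$ be normalized. The null hypothesis is that the state of $n$ systems is $\rho(x)^{\otimes n}$ for some unknown $x$. The alternative is that it is $\sigma(y)^{\otimes n}$ for some unknown $y$. A test $\Pi_n$ has the worst-case error probabilities
\begin{equation}
\alpha_n=\max_x\Tr\rho(x)^{\otimes n}(I-\Pi_n),\qquad\beta_n=\max_y\Tr\sigma(y)^{\otimes n}\Pi_n.
\end{equation}

\subsection{Chernoff and Hoeffding exponents}

We call $(a,b)$ \emph{achievable} if some sequence of tests has $\alpha_n\le e^{-an+o(n)}$ and $\beta_n\le e^{-bn+o(n)}$.

\begin{corollary}\label{cor:direct}
Let $(\rho,\sigma)$ be normalized and positive definite. Then $(a,b)$ is achievable if and only if every path contains a profile $\pi$ with
\begin{equation}\label{eq:hoeffding}
s(\pi)\,a+(1-s(\pi))\,b\le-\log Q_\pi(\rho,\sigma).
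\end{equation}
The Chernoff exponent $\lim_n-\frac1n\log\varepsilon_n$ exists and equals
\begin{equation}
\inf_{\text{paths}}\ \max_{t\in[0,1]}\ -\log\Tr\rho_{\pi_t}\sigma_{\pi_t}.
\end{equation}
Without positive definiteness, $(a,b)$ is achievable if and only if
\begin{equation}
\lim_{\delta\downarrow0}M(e^a\rho+\delta I,e^b\sigma+\delta I)\le1.
\end{equation}
\end{corollary}
\begin{proof}
Achievability is equivalent to $\limsup_n\varepsilon_n(e^a\rho,e^b\sigma)^{1/n}\le1$. Apply Theorem~\ref{thm:main}, and note that $Q_\pi(e^a\rho,e^b\sigma)=e^{s(\pi)a+(1-s(\pi))b}Q_\pi(\rho,\sigma)$.
\end{proof}

For two single states, $Q_\pi$ depends only on the mass of $\pi$, and the mass takes every value in $[0,1]$ along every path. Corollary~\ref{cor:direct} then reduces to the quantum Chernoff and Hoeffding bounds \cite{ACM,NS,Hayashi,Nagaoka}. For composite hypotheses, the profiles that satisfy \eqref{eq:hoeffding} must block all paths from $X$ to $Y$.

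Suppose that a compact group acts unitarily on $\cH$ and that two states are to be distinguished by invariant tests. By averaging, this is the same as distinguishing their orbits by arbitrary tests. Corollary~\ref{cor:direct} therefore also gives the direct exponents of the symmetric testing problem of \cite{HMH}.

The two halves of Theorem~\ref{thm:main} provide finite certificates for lower and upper bounds.

\begin{corollary}
There is an algorithm that, given finite families of positive definite matrices with entries in $\mathbb{Q}+i\mathbb{Q}$, computes $\lim_n\varepsilon_n^{1/n}$ to any prescribed accuracy.
\end{corollary}
\begin{proof}
We approximate $\Lambda$. Let $\lambda>0$ be rational.

If $\lambda<\Lambda$, there is a chain \eqref{eq:chain}. By Lemma~\ref{lem:mean}, we may take its profiles to be step functions with rational breakpoints and its points to be rational. The strict inequalities in \eqref{eq:chain} are then witnessed by polynomial discs with rational coefficients. Such data can be enumerated and verified numerically, and they prove $\lambda\le\Lambda$.

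If $\lambda>\Lambda$, then \eqref{eq:split} holds. The hull is the intersection of the compact sets $\{|p_1|\le1,\dots,|p_r|\le1\}$ that contain $K$ and are defined by polynomials with rational coefficients. By compactness, one of these sets has a section at level $\lambda$ in which no component meets both $K_X$ and $K_Y$. This is a decidable property of semialgebraic sets, as is the inclusion of $K$ \cite{BPR}. It proves $\lambda\ge\Lambda$.

Run both searches for all rational $\lambda$ in parallel, until the two bounds are close enough.
\end{proof}

\subsection{Strong converse exponents}

For $r\ge0$, let $R^*(r)$ be the infimum of the numbers $R$ for which some sequence of tests has $\beta_n\le e^{-rn}$ and $1-\alpha_n\ge e^{-Rn-o(n)}$.

\begin{corollary}
For a normalized positive definite pair of families,
\begin{equation}
R^*(r)=\sup_{x\in X}\ \sup_{\pi:\,s(\pi)>0}\left[(1-s(\pi))\,r-s(\pi)\log\sQ_{x,\pi}(\rho,\sigma)\right].
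\end{equation}
\end{corollary}
\begin{proof}
Such tests exist if and only if $(\rho,\sigma)\gtrsim(e^{-R},e^{-r})$, where the target is a pair of constant families on $\mathbb{C}$. For this target, $\sQ_{x,\pi}^{\,s(\pi)}=e^{-R+(1-s(\pi))r}$. Apply Theorem~\ref{thm:preorder}.
\end{proof}

For single states this is the formula of \cite{MO,PVW}, with R\'enyi order $1/s(\pi)$.

\subsection{Comparison with bounds from single pairs}

We say that $\tau\ge0$ is \emph{dominated} by the family $\rho$ if $\Tr\tau^{\otimes k}Z\le\max_x\Tr\rho(x)^{\otimes k}Z$ for all $k$ and all $Z\ge0$. Dominated operators can be added to a hypothesis without changing $\varepsilon_n$. Every pair of them, one for each hypothesis, therefore gives a converse bound. The bounds from geometric means in \cite{MSW,FMVW} arise in this way. We finish by showing that such bounds cannot give the exponent in general.

Let $X=Y=\T$, and let $p+q=1$ with $0<q<p$. Let $\rho(x)$ and $\sigma(y)$ be the projections onto the vectors $(\sqrt p,\sqrt q\,x)$ and $(\sqrt q,\sqrt p\,y)$. Averaging over the phase reduces the problem to distinguishing two binomial distributions, so $\lim_n\varepsilon_n^{1/n}=2\sqrt{pq}$.

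Taking for $Z$ the antisymmetric projection on two copies shows that a dominated operator has rank at most one. Taking $k=1$ then shows that a dominated pair has the form $(vv^*,ww^*)$, with $|v_0|^2,|w_1|^2\le p$ and $|v_1|^2,|w_0|^2\le q$. Its Chernoff quantity satisfies
\begin{equation}
\inf_{0<s<1}\Tr(vv^*)^s(ww^*)^{1-s}=\frac{|\langle v,w\rangle|^2}{\max(\norm{v}^2,\norm{w}^2)}\le|\langle v,w\rangle|\le2\sqrt{pq},
\end{equation}
where the quotient is read as $0$ if $v=w=0$. Equality in the last step forces $\norm{v}=\norm{w}=1$, and then the quotient is $4pq<2\sqrt{pq}$. By compactness, the maximum over dominated pairs is strictly smaller than $2\sqrt{pq}$.

The gap persists for finite families of positive definite states. Take a finite $\delta$-net of each family in operator norm and add $\delta I$ to its members. This does not decrease $\varepsilon_n$, and normalizing changes its rate only by the factor $1+2\delta$. As $\delta\to0$, every limit point of dominated pairs is a dominated pair for the original families. The Chernoff quantity is upper semicontinuous, being an infimum of continuous functions. Hence, for small $\delta$, no dominated pair attains the value given by Theorem~\ref{thm:main}.

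\end{document}
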